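\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tN}{\widetilde{\mathcal{N}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{Degradability and Quantum Capacity of Gaussian Unitaries\\
with Non-Gaussian Environment States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian unitary coupling a Bosonic system to an environment defines one
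quantum channel for each environment state. For beam splitters and amplifiers it
is known that these channels are neither all degradable nor all anti-degradable.
Here we determine exactly which pure environment states have either property,
with no assumption on their energy.

Consider a two-mode unitary with parameter $q\neq0,1$ (transmissivity or gain,
negative for phase conjugation) and a pure environment state. The channel is
degradable or anti-degradable if and only if the state is Gaussian, or $q=1/2$
and the state has a centre of symmetry. Whenever the channel is not
anti-degradable, it has positive quantum capacity jointly with the zero-capacity
50\% pure-loss channel. That side channel is not needed if $q\notin(0,1/2)$, or
if the state has finite stellar rank. In particular, a single photon in the
environment gives positive capacity for all $q\neq0,1/2$, and a conjecture of
Sabapathy and Winter on phase conjugation follows.

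For any number of modes, we find all universally degradable and anti-degradable
Gaussian unitaries, and show that without energy constraints the passive
environment-assisted quantum capacity is zero or infinite. When the matrix taking
input to output quadratures is invertible, we also classify the pure environment
states that give a degradable channel.
\end{abstract}

\section{Introduction}

Noise in a quantum channel comes from a unitary coupling to an environment, and
the same coupling gives very different channels depending on the state in which
the environment starts. In passive environment assistance \cite{KSWY}, a helper
chooses this state. The quantum capacity of the resulting channel is given by a
single-letter formula if the channel is degradable \cite{DS}, and vanishes if it
is anti-degradable. One would therefore like to know for which environment states
these properties hold. For Gaussian unitaries with \emph{Gaussian} environments
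this has long been understood \cite{CG,WPG,CEGH}.

Oskouei, Mancini and Winter \cite[Thm.~7]{OMW} showed that the two-mode Gaussian
unitaries $U^{(q)}$, $q\neq0,1$, are neither universally degradable nor
universally anti-degradable: each property fails for \emph{some} environment
state. They asked whether every environment state might still have one property
or the other, and which unitaries are universally degradable. We prove that for
$q\neq0,\frac12,1$ both properties fail for \emph{every} non-Gaussian pure state,
and we find the exact condition at $q=\frac12$. The failure is always witnessed by
a positive quantum capacity, with a zero-capacity side channel if necessary. We
also answer the second question for Gaussian unitaries on any number of modes.

Several works have found particular non-Gaussian environments that help. Lami
\emph{et al.} \cite{LPGH} obtained a rate bounded away from zero at every
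transmissivity $q>0$, using Fock states with about $1/q$ photons for small $q$.
At $q=\frac12$ they showed that symmetric states give zero capacity, and they gave
asymmetric examples with positive capacity. Wang and Jiang \cite{WJ} and Voss
\emph{et al.} \cite{VLWJ} studied grid, comb, cat and Fock states; ideal grid
states give unbounded rates at irrational transmissivity. Sabapathy and Winter
conjectured that the phase-conjugating channel has positive capacity for each Fock
environment other than the vacuum \cite[Conj.~10]{SW}.

Two recent results are closest to ours in form. Mele \emph{et al.} \cite{MCFGL}
proved that a one-mode Gaussian channel has positive capacity if and only if it is
not anti-degradable. For the discrete convolution of qudits with a pure
environment, it is shown in \cite{Disc} that the capacity is positive exactly for
non-stabilizer states or, in the balanced case, for states with no inversion
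centre. That proof perturbs the maximally mixed input. In the Bosonic setting a
very hot input has coherent information close to $\ln|q/(1-q)|$, which is negative
for $q<\frac12$, so a different mechanism is needed. Ours is that a zero of the
Bargmann function of the environment can be turned into a kernel of the receiver's
state, while the state leaked to the environment has no kernel.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:two} presents the
two-mode results and the two capacity criteria behind them, and
Section~\ref{sec:multi} treats arbitrary numbers of modes. Open questions are
collected in Section~\ref{sec:concl}. The proofs of Theorems~\ref{thm:two}
and~\ref{thm:multi} occupy Appendices~\ref{app:two} and~\ref{app:multi}.

\section{System model and notation}
\label{sec:model}

A unitary $U:AE\to BF$ and a state $\eta$ of $E$ define the channels
\begin{equation}
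 \cN_\eta(\rho)=\Tr_F U(\rho\ox\eta)U^\dagger,\qquad
 \tN_\eta(\rho)=\Tr_B U(\rho\ox\eta)U^\dagger ,
\end{equation}
from Alice to Bob and from Alice to Eve. They are complementary when $\eta$ is pure.

\begin{definition}
The channel $\cN_\eta$ is \emph{degradable} if $\tN_\eta=\Gamma\circ\cN_\eta$ for
some channel $\Gamma$, and \emph{anti-degradable} if $\cN_\eta=\Gamma\circ\tN_\eta$
for some channel $\Gamma$. As in \cite{OMW}, $U$ has one of these properties
\emph{universally} if it holds for all $\eta$.
\end{definition}

We write $Q(\cN)$ for the quantum capacity, and $Q_H(U)$ for the capacity when the
helper may prepare any state of $E^n$ \cite{OMW}. Logarithms are natural, and no
energy constraints are imposed. A state is \emph{faithful} if its kernel is zero.

\subsection{Bosonic states}

A system $X$ with quadratures $\hat{\bs r}$ has phase space $Z_X=\RR^{2N_X}$,
symplectic form $\omega(\xi,\zeta)=\xi^\top\bs\Sigma\zeta$ and Weyl operators
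$W(\xi)=\exp(i\xi^\top\hat{\bs r})$. These act irreducibly and obey
$W(\xi)W(\zeta)=e^{-i\omega(\xi,\zeta)/2}W(\xi+\zeta)$. The characteristic function
$\chi_\eta(\xi)=\Tr\eta W(\xi)$ is continuous, vanishes at infinity, and has modulus
less than $1$ for $\xi\neq0$. Following \cite{LPGH}, we call $\eta$ \emph{symmetric}
if one of its displacements commutes with parity. Equivalently,
$\chi_\eta(\xi)=e^{i\ell(\xi)}\chi_\eta(-\xi)$ for a real linear form $\ell$.

The Bargmann representation identifies the Fock vector $|n\rangle$ with
$z^n/\sqrt{n!}$, so that vectors become entire functions, $\hat a^\dagger=z$ and
$\hat a=\partial_z$. Evaluation at a point is the inner product with an unnormalized
coherent vector. If $g$ is a Gaussian vector, the functions $g(z)e^{\beta\cdot z}$ are
its displacements up to normalization, so their span is dense. The \emph{stellar rank}
of a one-mode pure state is the number of zeros of its Bargmann function, counted with
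multiplicity. A state of finite stellar rank $n$ is the image of a polynomial of degree
$n$ under a Gaussian unitary; in particular, rank zero means Gaussian \cite{LB,CMG}.

\subsection{Gaussian unitaries}
\label{sec:GU}

Up to displacements of the outputs, a Gaussian unitary acts as
\begin{equation}
 U^\dagger\hat{\bs r}_BU=\bs M\hat{\bs r}_A+\bs N\hat{\bs r}_E,\qquad
 U^\dagger\hat{\bs r}_FU=\bs O\hat{\bs r}_A+\bs P\hat{\bs r}_E .
\end{equation}
We use $U$ to identify $BF$ with $AE$. Then $Z_A\oplus Z_E=Z_B\oplus Z_F$, both sums
being $\omega$-orthogonal, where $Z_B=\{(\bs M^\top\xi,\bs N^\top\xi)\}$ and
$Z_F=\{(\bs O^\top\xi,\bs P^\top\xi)\}$. Let $\pi_X$ be the projection onto $Z_X$.
The adjoint channel is
\begin{equation}\label{eq:adjoint}
 \cN_\eta^*(W(\xi))=\chi_\eta(\pi_E\xi)\,W(\pi_A\xi),\qquad\xi\in Z_B,
\end{equation}
and the same formula gives $\tN^*_\eta$ for $\xi\in Z_F$.

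If each system is one mode and $q:=\det\bs M\neq0,1$, then up to one-mode Gaussian
unitaries $U$ is the following unitary $U^{(q)}$ \cite{CG}:
\begin{align}
 \hat a_B&=\sqrt q\,\hat a_A+\sqrt{1-q}\,\hat a_E, &
 \hat a_F&=-\sqrt{1-q}\,\hat a_A+\sqrt q\,\hat a_E &&(0<q<1),\\
 \hat a_B&=\sqrt q\,\hat a_A+\sqrt{q-1}\,\hat a_E^\dagger, &
 \hat a_F&=\sqrt{q-1}\,\hat a_A^\dagger+\sqrt q\,\hat a_E &&(q>1),
\end{align}
and for $q<0$ it is $U^{(1-q)}$ with $B$ and $F$ exchanged. We denote its channels by
$\cN_{q,\eta}$ and $\tN_{q,\eta}$, and the pure-loss channel by
$\cL_p:=\cN_{p,|0\rangle\langle0|}$, $0<p<1$.

Two symmetries will be used. First, exchanging $B$ and $F$ turns $U^{(q)}$ into
$U^{(1-q)}$, up to parity on $A$. Second, for $(U^{(q)})^{\ox n}$, a Gaussian unitary
on $E^n$ can be compensated by Gaussian unitaries on $A^n$, $B^n$ and $F^n$: one uses
the same symplectic matrix or its phase conjugate, and displaces the outputs. It
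therefore changes neither capacities nor degradability.

\subsection{Coherent information}

Let $\cN$ and $\tN$ be complementary, and feed them a finite ensemble of pure states
with label $X$. Then
\begin{equation}\label{eq:Ic}
 Q(\cN)\geq I_c=I(X:B)-I(X:F),
\end{equation}
where $I_c$ is the coherent information of the average input \cite{SchW,Dev}. This
remains valid when the output entropies are infinite. Indeed, the inputs span a
finite-dimensional space. The conditional entropies involved are therefore uniformly
continuous in trace norm, independently of the output dimensions \cite{AF,Win}, and
(\ref{eq:Ic}) follows by truncating the outputs. We use this continuity freely.

\section{Two-mode unitaries}
\label{sec:two}

\subsection{(Anti-)degradability and zero capacity}

\begin{theorem}\label{thm:two}
Let $q\in\RR\setminus\{0,1\}$ and let $\eta$ be a pure state. The following are
equivalent:
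\begin{enumerate}
\item[(a)] $\cN_{q,\eta}$ is anti-degradable;
\item[(b)] $Q(\cN_{q,\eta}\ox\cL_{1/2})=0$;
\item[(c)] either $q<\frac12$ and $\eta$ is Gaussian, or $q=\frac12$ and $\eta$ is
symmetric.
\end{enumerate}
If $q\notin(0,\frac12)$, or if $\eta$ has finite stellar rank, they are also
equivalent to
\begin{enumerate}
\item[(d)] $Q(\cN_{q,\eta})=0$.
\end{enumerate}
\end{theorem}

The implication (c)$\Rightarrow$(a) is known: see \cite{CG} for Gaussian states and
\cite[Thm.~1]{LPGH} for symmetric ones. Tensor products of anti-degradable channels are
anti-degradable and so have zero capacity, which gives
(a)$\Rightarrow$(b)$\Rightarrow$(d). The converses are proved in
Appendix~\ref{app:two}. Assistance by a symmetric channel, as in (b), goes back to
\cite{SSW,SY}.

Applying the theorem to both $q$ and $1-q$ settles the first question of \cite{OMW}.

\begin{corollary}\label{cor:neither}
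Let $q\neq0,1$ and let $\eta$ be pure. Then $\cN_{q,\eta}$ is degradable if and only if
either $q>\frac12$ and $\eta$ is Gaussian, or $q=\frac12$ and $\eta$ is symmetric. In
particular, for $q\neq0,\frac12,1$, every non-Gaussian pure state gives a channel that
is neither degradable nor anti-degradable. \qed
\end{corollary}

\begin{corollary}\label{cor:fock}
For every Fock state $\eta=|n\rangle\langle n|$ with $n\geq1$ and every
$q\neq0,\frac12,1$, both $\cN_{q,\eta}$ and $\tN_{q,\eta}$ have positive quantum
capacity. \qed
\end{corollary}

For $q<0$ this proves \cite[Conj.~10]{SW}. For beam splitters it shows that one fixed
photon keeps the capacity positive at arbitrarily high loss. Unlike in \cite{LPGH},
where the photon number grows as $q\to0$, no uniform lower bound on the rate is claimed.

\begin{remark}
Non-Gaussian states of finite stellar rank are dense among pure states, and positivity
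of (\ref{eq:Ic}) is an open condition. Hence for each $q\in(0,\frac12)$ the unassisted
capacity is positive on an open dense set of pure states.
\end{remark}

\subsection{Two criteria for positive capacity}

The first criterion is the log-singularity test of Siddhu \cite{Sid} and of Singh and
Datta \cite{SD}. We need it in infinite dimension, where eigenvalues accumulate at zero,
so we include a proof.

\begin{lemma}\label{lem:kernel}
Let $\cN,\tN$ be complementary channels and let $\psi$ be a pure input. Let $\Pi_B$ and
$\Pi_F$ project onto the kernels of $\cN(\psi)$ and $\tN(\psi)$.
\begin{enumerate}
\item[(i)] If $\Tr\Pi_B\cN(\phi)>\Tr\Pi_F\tN(\phi)$ for some pure input $\phi$, then
$Q(\cN)>0$.
\item[(ii)] Suppose the channels come from a Gaussian unitary with invertible $\bs M$
and a pure environment. If $\Pi_B\neq0$ and $\Pi_F=0$, then $Q(\cN)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
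(i) Send $\psi$ and $\phi$ with probabilities $1-\epsilon$ and $\epsilon$, and put
$k=\Tr\Pi_B\cN(\phi)$. Measuring $\Pi_B$ gives, with $h$ the binary entropy,
\[
 I(X:B)\geq h(\epsilon k)-\epsilon h(k)=k\,\epsilon\ln(1/\epsilon)+O(\epsilon).
\]
Put $\rho=\tN(\psi)$ and $\sigma=\tN(\phi)$. Let $\Theta$ be the spectral projection of
$\rho$ for $[\lambda,1]$, with $\lambda>0$ so small that $k':=\Tr\sigma(1-\Theta)<k$. Set
\[
 J=2\Theta-1,\qquad \sigma'=\tfrac12(\sigma+J\sigma J),\qquad
 \tau=(1-\epsilon)\rho+\epsilon\sigma'.
\]
As $J$ commutes with $\tau$, the states $\sigma$ and $J\sigma J$ have the same relative
entropy to $\tau$. Their Holevo information is at most $\ln2$, so
$D(\sigma\|\tau)\leq D(\sigma'\|\tau)+\ln2$. Both $\sigma'$ and $\tau$ are block
diagonal, with $\tau\geq(1-\epsilon)\lambda\sigma'$ on the range of $\Theta$ and
$\tau\geq\epsilon\sigma'$ on its complement. Hence
$D(\sigma'\|\tau)\leq k'\ln(1/\epsilon)+O(1)$. Also $D(\rho\|\tau)\leq-\ln(1-\epsilon)$.
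Therefore
\[
 I(X:F)\leq(1-\epsilon)D(\rho\|\tau)+\epsilon D(\sigma\|\tau)
 \leq k'\epsilon\ln(1/\epsilon)+O(\epsilon),
\]
and (\ref{eq:Ic}) is positive for small $\epsilon$.

(ii) By displacing $\psi$, Alice can displace $\cN(\psi)$ arbitrarily. By irreducibility,
some displacement has non-zero weight on $\Pi_B$, and (i) applies.
\end{proof}

The second criterion embeds a classical wiretap channel into the quantum one. It extends
to arbitrary pure environments the infinite-squeezing picture used for combs in
\cite{VLWJ}.

\begin{lemma}\label{lem:wiretap}
Let $q\neq0,1$, and let $\cN$ be the channel of $(U^{(q)})^{\ox n}$ with a pure state of
$E^n$ whose position wavefunction is $e\in L^2(\RR^n)$. Let $Y$ have density $|e|^2$, and
let $X\in\RR^n$ be independent of $Y$ and take finitely many values. Then
\begin{equation}
 Q(\cN)\geq I\bigl(X:Y+qX\bigr)-I\bigl(X:Y-(1-q)X\bigr).
\end{equation}
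\end{lemma}

\begin{proof}
The unitary acts on position wavefunctions by a linear change of variables. After
rescaling the positions of $A$, $B$ and $F$, it sends the positions $(x,y)$ of $AE$ to the
positions $(u,v)=(y+qx,\,y-(1-q)x)$ of $BF$, in all three ranges of $q$. Let $g$ be a
smooth unit vector supported in the ball of radius $\delta$, and encode $x$ as
$g(\cdot-x)$. With $s=u-v-x$, the output is $g(s)\,e(u-qx-qs)$. Translation is continuous
in $L^2$, so as $\delta\to0$ its distance from
\[
 \Psi_x(u,v)=g(u-v-x)\,e(u-qx)
\]
tends to zero. In $\Psi_x$, Bob's position is distributed as $Y+qx$. Eve's state is the
mixture of the vectors $g(t-\cdot)$, with $t$ distributed as $Y-(1-q)x$. By data
processing, the ensemble $\{\Psi_x\}$ has $I(X:B)\geq I(X:Y+qX)$ and
$I(X:F)\leq I(X:Y-(1-q)X)$. Now use (\ref{eq:Ic}) and continuity.
\end{proof}

\section{Multimode unitaries}
\label{sec:multi}

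\subsection{Universal (anti-)degradability}

\begin{theorem}\label{thm:universal}
Let $U:AE\to BF$ be a Gaussian unitary on finitely many modes. Then $U$ is universally
anti-degradable if and only if $\bs M\bs\Sigma\bs M^\top=0$, and universally degradable
if and only if $\bs O\bs\Sigma\bs O^\top=0$. If $\bs M\bs\Sigma\bs M^\top=0$ then
$Q_H(U)=0$. Otherwise $Q(\cN_\eta)$ is unbounded over pure states $\eta$, so
$Q_H(U)=\infty$.
\end{theorem}

For two modes the conditions read $q=0$ and $q=1$, so this contains \cite[Thm.~7]{OMW}.
The proof aligns signal and environment at Eve, as in \cite{WJ,VLWJ} and, classically,
\cite{HY}. At $q=\frac12$ it uses the gap between the entropies of a sum and a difference
\cite{LP}.

\begin{proof}
By exchanging $B$ and $F$, it suffices to treat the statements about $\bs M$.

Suppose $\bs M\bs\Sigma\bs M^\top=0$, that is, $\omega$ vanishes on $L=\pi_AZ_B$. For
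$a\in L$ and $\xi\in Z_B$ we have $\omega(a,\xi)=\omega(a,\pi_A\xi)=0$, so
$L\subseteq Z_F$. Eve can thus measure the commuting input quadratures in $L$, and her
outcome is a linear form $\ell$ on $L$. She then prepares the state with characteristic
function $e^{i\ell(\pi_A\xi)}\chi_\eta(\pi_E\xi)$, $\xi\in Z_B$. This is a state because
$\pi_E$ preserves $\omega$ on $Z_B$. By (\ref{eq:adjoint}) she has reproduced $\cN_\eta$.
The same argument applies to $U^{\ox n}$, so $Q_H(U)=0$.

Otherwise there are $\xi,\zeta\in Z_B$ with $\omega(\xi,\zeta)=1$ and
$q:=\omega(\pi_A\xi,\pi_A\zeta)\neq0$, since a product of two non-zero polynomials is
non-zero. Let Bob keep only the mode spanned by $\xi,\zeta$, and let Alice use only the
mode spanned by $\pi_A\xi,\pi_A\zeta$.

If $q=1$, the noise quadratures $\pi_E\xi$ and $\pi_E\zeta$ commute. As the helper squeezes
both, the channel converges on every input to the identity. The coherent information of a
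maximally mixed state of rank $d$ then tends to $\ln d$, for every $d$.

If $q\neq1$, the noise quadratures span a mode. In suitable symplectic bases the channel is
$\cN_{q,\eta}$, with a one-mode state $\eta$ of the helper's choice. There are independent,
finitely valued real random variables $X_0,Y_0$ with
\[
 \Delta:=H(Y_0+qX_0)-H(Y_0-(1-q)X_0)>0 .
\]
For $q\neq\frac12$, take them uniform on $\{0,1\}$ and $\{0,1-q\}$, which gives
$\Delta=\frac12\ln2$. For $q=\frac12$, take $X_0/2$ and $-Y_0$ uniform on $\{0,1,3\}$, which
gives $\Delta=\frac13\ln\frac43$. From $k$ independent copies form $X=\sum_jT^jX_j$ and
$Y'=\sum_jT^jY_j$. For large $T$, each of $Y'+qX$ and $Y'-(1-q)X$ determines its $k$
summands, so their entropies differ by $k\Delta$. Let $Y$ be $Y'$ plus independent noise
with a smooth density of sufficiently small support. Then $I(X:Y+cX)=H(Y'+cX)-H(Y')$ for
$c=q$ and $c=q-1$. Lemma~\ref{lem:wiretap} gives a pure state with capacity at least
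$k\Delta$.
\end{proof}

\subsection{Environment states giving a degradable channel}

Assume now that $\bs M$ is square and invertible. Then $Z_B=\{a+Ka:a\in Z_A\}$, where
$K=(\bs M^{-1}\bs N)^\top:Z_A\to Z_E$. Define $K^\sharp:Z_E\to Z_A$ by
$\omega(Ka,x)=\omega(a,K^\sharp x)$. Taking the orthogonal complement gives
$Z_F=\{x-K^\sharp x:x\in Z_E\}$. In particular $\bs P$ is invertible, and we put
\begin{equation}
 R:=-KK^\sharp=(\bs P^{-1}\bs O\bs M^{-1}\bs N)^\top .
\end{equation}
This map on $Z_E$ satisfies
\begin{equation}\label{eq:selfadj}
 \omega(Rx,y)=-\omega(K^\sharp x,K^\sharp y)=\omega(x,Ry).
\end{equation}
The form on $Z_F$ is $\omega(x,(1-R)y)$ and is non-degenerate, so $1$ is not an eigenvalue of
$R$. If $R$ is diagonalizable over $\RR$, its eigenspaces are $\omega$-orthogonal by
(\ref{eq:selfadj}), and they split $E$ into subsystems $E_\lambda$. For $U^{(q)}$, the map $R$
is the scalar $1-1/q$.

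\begin{theorem}\label{thm:multi}
Let $U$ be a Gaussian unitary with $\bs M$ square and invertible, and let $\eta$ be pure. Then
$\cN_\eta$ is degradable if and only if both of the following hold:
\begin{enumerate}
\item[(i)] $R$ is diagonalizable, with all eigenvalues in $[-1,1)$;
\item[(ii)] $\eta=\bigotimes_\lambda\eta_\lambda$ is a product over the subsystems $E_\lambda$,
where $\eta_{-1}$ is symmetric, $\eta_0$ is arbitrary, and every other $\eta_\lambda$ is
Gaussian.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:multi}. It shows that, up to Gaussian unitaries, such a
channel is a tensor product of pure-loss channels with $q>\frac12$, quantum-limited amplifiers,
balanced beam splitters with a jointly symmetric environment, and one channel coming from a
universally degradable unitary. Exchanging $B$ and $F$ gives the anti-degradable channels when
$\bs O$ is invertible.

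\begin{corollary}
Let $q\neq0,1$ and let $\eta$ be a state that is not pure. Then $\cN_{q,\eta}$ is not degradable
in the sense of \cite{DS}, where Eve also holds a purification of $\eta$.
\end{corollary}

\begin{proof}
Purify $\eta$ on a second mode that passes directly to Eve. Then $R=(1-1/q)\oplus0$, and (ii)
would force the purification to be a product state.
\end{proof}

\section{Conclusion}
\label{sec:concl}

For two-mode Gaussian unitaries with $q\neq0,\frac12,1$ and a pure environment, degradability and
anti-degradability occur only for Gaussian states. The restriction to Gaussian helpers in the
single-letter formulas of \cite{OMW} is therefore forced, for any argument that rests on
degradability with a pure environment state.

One case of the unassisted capacity is left open: a beam splitter with $0<q<\frac12$ and a pure
state of infinite stellar rank. There we prove positivity for all states only jointly with
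$\cL_p$, for any $p>q$, and we do not know whether the side channel can always be removed. We have
also not classified the mixed states giving an anti-degradable channel, nor the degradable channels
with non-invertible $\bs M$. Finally, Lemma~\ref{lem:kernel} may give very small rates, and the true
decay of the capacity as $q\to0$ for a fixed Fock state remains to be found.

\appendix

\section{Proof of Theorem \ref{thm:two}}
\label{app:two}

We show that the relevant capacity is positive whenever (c) fails, treating four ranges of $q$. In
the first two, $e$ is the Bargmann function of $\eta$, the variables $z$ and $w$ belong to $B$ and
$F$, and vectors need not be normalized. For an output vector $\Psi$, the kernel of Bob's state
consists of the vectors $b$ with $\langle b|_B\Psi=0$, and likewise for Eve.

\subsection{Case $q<0$}

Let $\eta$ be non-Gaussian, so that $e$ has a zero, and let Alice send the vacuum. The disentangling
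formula for the two-mode squeezer gives
\begin{equation}
 \Psi(z,w)=\frac1{\sqrt{1-q}}\;e\Bigl(\frac z{\sqrt{1-q}}\Bigr)\exp(\kappa zw),
 \qquad\kappa=\sqrt{\frac{-q}{1-q}} .
\end{equation}
At a zero of $e$ we have $\Psi(z,\cdot)=0$, so a coherent vector lies in the kernel of Bob's state.
For all other $z$, the vector $\exp(\kappa zw)$ lies in the support of Eve's state. These $z$ are
dense in $\CC$, so her state is faithful. Lemma~\ref{lem:kernel}(ii) gives $Q(\cN_{q,\eta})>0$.

\subsection{Case $0<q<1/2$}

The beam splitter maps the input $\psi$ to
\begin{equation}\label{eq:BS}
 \Psi(z,w)=\psi(u)\,e(v),\qquad u=\sqrt q\,z-\sqrt{1-q}\,w,\quad v=\sqrt{1-q}\,z+\sqrt q\,w .
\end{equation}
The zeros of $e$ no longer sit at fixed values of Bob's variable. A second channel repairs this, by
letting Bob implement multiplication by $v$ on his own.

\begin{proposition}
If $\eta$ is pure and non-Gaussian and $0<q<p<1$, then $Q(\cN_{q,\eta}\ox\cL_p)>0$.
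\end{proposition}

\begin{proof}
Give the variables in (\ref{eq:BS}) the index $1$, and put $u_2=\sqrt p\,z_2-\sqrt{1-p}\,w_2$ for the
second channel. Choose $\kappa$ with $\sqrt{q/p}<\kappa<1$ and send the two-mode squeezed vector
$\exp(\kappa u_1u_2)$. The output is
\[
 \Psi_e=e(v_1)\,\Phi,\qquad\Phi=\exp(\kappa u_1u_2).
\]
Let $\gamma=\sqrt q/(\kappa\sqrt p)<1$, and consider Bob's operator $C=z_1-\gamma\partial_{z_2}$. For
polynomial $e$,
\[
 C\Psi_e=(z_1-\sqrt q\,u_1)\Psi_e=\sqrt{1-q}\;v_1\Psi_e .
\]
Since $\gamma<1$, the Gaussian vectors $b_\beta=\exp(\gamma z_1z_2+\beta_1z_1+\beta_2z_2)$,
$\beta\in\CC^2$, are normalizable. They satisfy
$C^\dagger b_\beta=(\partial_{z_1}-\gamma z_2)b_\beta=\beta_1b_\beta$. All these vectors lie in the
Schwartz space, so we may take adjoints and obtain
\begin{equation}\label{eq:eval}
 \langle b_\beta|_B\Psi_e=e\Bigl(\frac{\overline{\beta_1}}{\sqrt{1-q}}\Bigr)\,\langle b_\beta|_B\Phi .
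\end{equation}
Both sides are norm-continuous in $e$, so (\ref{eq:eval}) holds for every $e$. As $e$ has a zero, Bob's
state is not faithful.

Let $f$ lie in the kernel of Eve's state. By (\ref{eq:eval}), $\langle b_\beta\ox f|\Phi\rangle=0$ for a
dense set of $\beta$, hence for all $\beta$. The $b_\beta$ have dense span, so $\langle f|_F\Phi=0$. But
$\Phi(z,\cdot)$ is a non-zero multiple of
\[
 \exp\Bigl(\kappa\sqrt{(1-q)(1-p)}\,w_1w_2-\kappa\sqrt{p(1-q)}\,z_2w_1-\kappa\sqrt{q(1-p)}\,z_1w_2\Bigr),
\]
and these vectors have dense span as $z$ runs over $\CC^2$. Thus $f=0$, and Lemma~\ref{lem:kernel}(ii)
applies.
\end{proof}

Taking $p=\frac12$ proves (b)$\Rightarrow$(c) in this range. The next statement proves
(d)$\Rightarrow$(c) for finite stellar rank.

\begin{proposition}
If $0<q<\frac12$ and $\eta$ is pure of stellar rank $n$, with $1\leq n<\infty$, then $Q(\cN_{q,\eta})>0$.
\end{proposition}

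\begin{proof}
By Subsection~\ref{sec:GU} we may take $e$ to be a polynomial of degree $n$. Put $r=(1-q)/q>1$.

\emph{Rank $n\geq2$.} Normalize $e$, and let $e_n\neq0$ be its amplitude on $|n\rangle$. Take
$\psi=|0\rangle$ and $\phi=|1\rangle$. The translates of $e$ span all polynomials of degree at most $n$,
so by (\ref{eq:BS}) both $\Pi_B$ and $\Pi_F$ project onto photon numbers above $n$. On input $\phi$, an
output lies in this space only if it receives all of $n+1$ photons. Reading off the coefficients of
$z^{n+1}$ and $w^{n+1}$ in $u\,e(v)$ gives
\[
 \Tr\Pi_B\cN_{q,\eta}(\phi)=(n+1)|e_n|^2q(1-q)^n,\qquad
 \Tr\Pi_F\tN_{q,\eta}(\phi)=(n+1)|e_n|^2(1-q)q^n .
\]
The ratio is $r^{n-1}>1$, so Lemma~\ref{lem:kernel}(i) applies.

\emph{Rank one, $r$ an integer.} Write $e(v)=v+c$ and take $\psi(u)=(u+c/\sqrt r)^r$. In the variables
$z'=z+c/\sqrt{1-q}$ and $w'=-\sqrt r\,w$, the output is proportional to
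\[
 (z'+w')^r(rz'-w')=\sum_{j=0}^{r+1}\binom{r+1}{j}(j-1)\,z'^{\,j}\,w'^{\,r+1-j}.
\]
Only the term $j=1$ is missing. So the support of Bob's state does not contain $z'$, whereas the support
of Eve's state contains $1$ and $w$, because $r\geq2$. For $\phi=|0\rangle$ the two outputs have supports
$\operatorname{span}\{1,z'\}$ and $\operatorname{span}\{1,w\}$. Hence
$\Tr\Pi_B\cN_{q,\eta}(\phi)>0=\Tr\Pi_F\tN_{q,\eta}(\phi)$.

\emph{Rank one, $r$ not an integer.} Again $e(v)=v+c$; put $d=c\sqrt r$. The distributions $(1-x^2)_+^s$
on $\RR$ continue analytically from $\operatorname{Re}s>-1$ to all $s$ other than the negative integers
\cite{GS}. Thus
\[
 \mu=\exp(-dx)\,(1-x^2)_+^{-r-1}
\]
is a distribution supported on $[-1,1]$, equal to the displayed function on $(-1,1)$. With
$\beta_0=1-x^2$, analytic continuation also gives
\begin{equation}\label{eq:ode}
 \beta_0\mu'+\bigl((r+1)\beta_0'+d\beta_0\bigr)\mu=0\quad\text{on }\RR .
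\end{equation}
The map $x\mapsto\exp(xu)$ is smooth with values in Fock space, so $\psi(u)=\langle\mu,\exp(xu)\rangle$ is
a normalizable vector. It is non-zero because it is the Laplace transform of $\mu\neq0$.

For vectors $b$ of $B$ and $f$ of $F$, put $\beta(x)=\overline{b(\sqrt q\,x)}$ and
$\varphi(x)=\overline{f(-\sqrt{1-q}\,x)}$, which are smooth on $\RR$. By (\ref{eq:BS}) and integration by
parts,
\begin{align}
 \sqrt r\,\langle b\ox f|\Psi\rangle
 &=\bigl\langle\mu,\;r\beta'\varphi-\beta\varphi'+d\beta\varphi\bigr\rangle\notag\\
 &=\bigl\langle\beta\mu'+((r+1)\beta'+d\beta)\mu,\;\varphi\bigr\rangle\label{eq:Bker}\\
 &=\bigl\langle-r\varphi\mu'-((r+1)\varphi'-d\varphi)\mu,\;\beta\bigr\rangle .\label{eq:Fker}
\end{align}
By (\ref{eq:ode}) and (\ref{eq:Bker}), the vector $b=1-z^2/q$ lies in the kernel of Bob's state.

If $f$ lies in the kernel of Eve's state, the compactly supported distribution in (\ref{eq:Fker})
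annihilates all polynomials, so it vanishes. On $(-1,1)$, together with (\ref{eq:ode}), this says
$\varphi'=(d+r\beta_0'/\beta_0)\varphi$. So there $\varphi$ is a multiple of $\exp(dx)(1-x^2)^r$. Since $r$
is not an integer and $\varphi$ is smooth at $x=1$, the multiple is zero. As $f$ is entire, $f=0$, and
Lemma~\ref{lem:kernel}(ii) applies.
\end{proof}

\subsection{Case $q=1/2$}

We need a classical lemma. Its proof uses Blackwell's standard measure of an experiment \cite{Bl}; compare
also \cite{Tor}. Write $\hat f(s)=\int\exp(is\cdot y)f(y)\,dy$.

\begin{lemma}\label{lem:real}
Let $Y$ have density $f$ on $\RR^n$. Suppose that $I(X:X+Y)=I(X:X-Y)$ for every finitely valued $X$
independent of $Y$. Then $\hat f(s_1)\cdots\hat f(s_l)$ is real whenever $s_1+\dots+s_l=0$.
\end{lemma}

\begin{proof}
Fix points $x_1,\dots,x_k$, and put $f_i=f(\cdot-x_i)$ and $f_+=\sum_if_i$. Let $\nu$ be the image of the
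measure $f_+\,dy$ under the map $y\mapsto(f_i/f_+)_i$ into the probability simplex. If $X=x_i$ with
probability $p_i$, then
\[
 I(X:X+Y)=\int\Bigl(\sum_ip_ia_i\ln a_i-(p\cdot a)\ln(p\cdot a)\Bigr)\,d\nu(a).
\]
At the uniform $p$ we have $p\cdot a=1/k$. So for $m\geq2$, the $m$-th derivative there in a direction $h$
with $\sum_ih_i=0$ is a fixed non-zero multiple of $\int(h\cdot a)^m d\nu$. Also $\int a_i\,d\nu=1$. Hence
the mutual informations determine all moments of $\nu$, and so $\nu$ itself. Thus $f$ and
$\check f=f(-\,\cdot)$ give the same $\nu$.

Consequently
\begin{equation}\label{eq:homog}
 \int\Phi(f*m_1,\dots,f*m_l)\,dy=\int\Phi(\check f*m_1,\dots,\check f*m_l)\,dy
\end{equation}
for all finitely supported complex measures $m_j$ and all Lipschitz functions $\Phi:\CC^l\to\CC$ that are
positively homogeneous of degree one. Indeed, both sides are integrals of the same function against $\nu$.
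Convolutions with Riemann sums converge in $L^1$, so (\ref{eq:homog}) extends to
$m_j=\exp(-is_j\cdot x)1_{C}(x)\,dx$, where $C=[-T,T]^n$. As $T\to\infty$, the function $f*m_j$ differs from
$\hat f(s_j)\exp(-is_j\cdot y)1_C(y)$ by $o(T^n)$ in $L^1$. The same holds for $\check f$, with $\hat f(s_j)$
conjugated. Take $\Phi(a)=a_1\cdots a_l/|a|^{l-1}$, divide (\ref{eq:homog}) by the volume of $C$, and let
$T\to\infty$. The phases cancel, and we find that $\prod_j\hat f(s_j)$ equals its conjugate.
\end{proof}

Suppose $Q(\cN_{1/2,\eta})=0$, and write $\chi=\chi_\eta$. Then two copies of the channel also have zero
capacity, and this persists when any Gaussian unitary is applied to $\eta\ox\eta$. Lemma~\ref{lem:wiretap},
used for $2X$ and $-2X$, shows that the position distribution of the resulting state satisfies the hypothesis
of Lemma~\ref{lem:real}. Any subspace of $Z_E\oplus Z_E$ on which $\omega$ vanishes can be mapped symplectically
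into the position quadratures. So on every such subspace, $\chi\ox\chi$ satisfies the conclusion of
Lemma~\ref{lem:real}.

Apply this to the span of $(\xi,\zeta)$ and $(\zeta,\xi)$, and then to the span of $(\xi,0)$. For all
$\xi,\zeta\in Z_E$ and $k\geq1$ we get
\begin{equation}\label{eq:real}
 \bigl(\chi(\xi)\chi(\zeta)\chi(-\xi-\zeta)\bigr)^2\in\RR,\qquad
 \chi(\xi)\,\chi(-\xi/k)^k\in\RR .
\end{equation}
Let $\theta$ be the continuous argument of $\chi$ near $0$, with $\theta(0)=0$; it is odd. The first relation
and continuity give $\theta(\xi+\zeta)=\theta(\xi)+\theta(\zeta)$ near $0$, so $\theta$ is linear there. After
a displacement, which preserves (\ref{eq:real}), we have $\chi>0$ near $0$. The second relation with large $k$
then shows that $\chi$ is real everywhere. Hence $\eta$ is symmetric.

\subsection{Case $q>1/2$}

For finite energy, positivity also follows from the lower bounds of \cite{LLKJ}. In general, let $Y$ be the
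position of $\eta$, let $X$ be uniform on $\{\pm1\}$, and put $J(s)=I(X:Y+sX)$. This function is even and tends
to $0$ as $s\to0$. It is positive for $s\neq0$, since no probability density is periodic. If
$Q(\cN_{q,\eta})=0$, then Lemma~\ref{lem:wiretap} gives $J(s)\leq J(ts)$ for all $s$, where $t=|1-q|/q<1$.
Iterating gives $J(s)\leq0$, a contradiction. This completes the proof of Theorem~\ref{thm:two}. \qed

\section{Proof of Theorem \ref{thm:multi}}
\label{app:multi}

Write $\chi=\chi_\eta$. In the first three subsections we assume $\tN_\eta=\Gamma\circ\cN_\eta$ and derive (i)
and (ii). The last one proves the converse.

\subsection{A fixed-point equation}

We first make $\Gamma$ covariant by averaging, as is done in the comparison of translation experiments
\cite{Tor}. For $a\in Z_A$, let $\alpha_a$ be conjugation by $W(a)$. It preserves the algebras of bounded
operators of $A$, of $B$ and of $F$, and it commutes with $\cN_\eta^*$ and $\tN_\eta^*$. Fix an invariant mean on
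the abelian group $Z_A$. Let $\Lambda$ be the mean of $\alpha_{-a}\circ\Gamma^*\circ\alpha_a$, taken pointwise in
the weak$^*$ sense. This map is unital and completely positive, and it commutes with every $\alpha_a$. Since
$\cN_\eta^*$ is weak$^*$ continuous, $\cN^*_\eta\circ\Lambda=\tN^*_\eta$.

For $x\in Z_E$, consider the operators
\[
 W_F(x)=W(x-K^\sharp x)\ \text{ on }F,\qquad W_B(x)=W(Rx-K^\sharp x)\ \text{ on }B .
\]
Their arguments have the same component in $Z_A$, so $\alpha_a$ multiplies them by the same phase. Hence
$W_B(x)^\dagger\Lambda(W_F(x))$ commutes with $W(\pi_Ba)$ for all $a\in Z_A$. Invertibility of $\bs M$ gives
$\pi_BZ_A=Z_B$, so this operator is a scalar $\varphi(x)$. Applying $\cN_\eta^*$ to
$\Lambda(W_F(x))=\varphi(x)W_B(x)$ yields
\begin{equation}\label{eq:fixed}
 \chi(x)=\chi(Rx)\,\varphi(x).
\end{equation}
In particular $\varphi$ is continuous near $0$. Put $D=1-R^2$ and
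\[
 \omega'(x,y)=\omega(x,y)-\omega(Rx,Ry)=\omega(x,Dy).
\]
Complete positivity gives, for all $x_j\in Z_E$ and $c_j\in\CC$,
\[
 0\leq\sum_{j,k}\bar c_jc_k\,W_B(x_j)\Lambda\bigl(W_F(x_j)^\dagger W_F(x_k)\bigr)W_B(x_k)^\dagger
 =\sum_{j,k}\bar c_jc_k\,e^{i\omega'(x_j,x_k)/2}\varphi(x_k-x_j).
\]
By the GNS construction, there are unitaries $W'(x)$ obeying the Weyl relations for $\omega'$, and a unit vector
$\Omega$, such that $\varphi(x)=\langle\Omega|W'(x)|\Omega\rangle$. Thus $|\varphi|\leq1$.

\subsection{Eigenvalues of modulus at least one}

By (\ref{eq:fixed}), $|\chi(R^kx)|$ is non-decreasing in $k$. As $\chi$ is non-zero near $0$ and vanishes at
infinity, the powers of $R$ are bounded. So $Z_E=Z_{=}\oplus Z_{<}$, where the summands are the spectral subspaces
for eigenvalues of modulus $1$ and of modulus less than $1$. They are $\omega$-orthogonal by (\ref{eq:selfadj}). On
$Z_{=}$ the map $R$ is diagonalizable over $\CC$, so there $R^k\to1$ along a subsequence.

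It follows that $|\chi(Rx)|=|\chi(x)|$ on $Z_{=}$, and so $|\varphi(x)|=1$ for small $x\in Z_{=}$. Thus $\Omega$ is
an eigenvector of $W'(x)$ for small $x\in Z_{=}$, and by taking powers for all $x\in Z_{=}$. The Weyl relations then
force $\omega'=0$ on $Z_{=}$, which means $R^2=1$ there. Since $1$ is not an eigenvalue, $R=-1$ on $Z_{=}$.

Moreover $\varphi(x+y)=\varphi(x)\varphi(y)$ for $x\in Z_{=}$ and all $y$. So $\varphi=e^{i\ell}$ on $Z_{=}$, with
$\ell$ real and linear. For $x\in Z_{=}$ and $y\in Z_{<}$, iterating (\ref{eq:fixed}) gives
\[
 \chi(x+y)=\chi(x+R^{2k}y)\prod_{j<2k}\varphi(R^jy).
\]
Setting $x=0$ shows that the product tends to $\chi(y)$. Therefore $\chi(x+y)=\chi(x)\chi(y)$, and $\eta$ is a product
of two pure states. The factor on $Z_{=}$ is symmetric, since $\chi(x)=e^{i\ell(x)}\chi(-x)$ there. We may now restrict
to the other factor, and assume that all eigenvalues of $R$ have modulus less than $1$. Then $D$ is invertible.

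\subsection{Eigenvalues of modulus less than one}

This step uses the finite-difference method of the Darmois--Skitovich theorem; see \cite{Cue} for a quantum version of
that theorem. Let $\eta=|e\rangle\langle e|$, and define
\[
 \widehat W(x)=W(Rx)\ox W'(x),\qquad T(y)=W(Dy)\ox W'(-Ry).
\]
The $\widehat W(x)$ obey the Weyl relations for $\omega$. By (\ref{eq:fixed}), the vector $e\ox\Omega$ has
characteristic function $\chi$ with respect to them. Since $\eta$ is pure, they act irreducibly on the cyclic subspace
of this vector. By (\ref{eq:selfadj}) we have $\omega(Rx,Dy)+\omega'(x,-Ry)=0$, so $T(y)$ commutes with every
$\widehat W(x)$. Its compression to the cyclic subspace is therefore a scalar, and the expectation of
$\widehat W(x)T(y)$ factorizes:
\begin{equation}\label{eq:DS}
 \chi(Rx+Dy)\,\varphi(x-Ry)=\chi(x)\,\chi(Dy)\,\varphi(-Ry).
\end{equation}

Near $0$ put $l=\ln\chi$ and $m=\ln\varphi=l-l\circ R$, and write $\Delta_hg=g(\cdot+h)-g$. Take the logarithm of
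(\ref{eq:DS}), and apply a difference $h$ in $x$ and a difference $k$ in $y$. The right-hand side disappears, leaving
\begin{equation}\label{eq:diff}
 (\Delta_{Rh}\Delta_{Dk}l)(Rx+Dy)+(\Delta_h\Delta_{-Rk}m)(x-Ry)=0
\end{equation}
for all small $x,y,h,k$. The map $(x,y)\mapsto(Rx+Dy,\,x-Ry)$ is its own inverse, so the two base points vary
independently and each term is constant. Thus $G(\xi,\zeta):=-\Delta_\xi\Delta_\zeta l$ does not depend on the base
point, for small $\xi\in\ran R$ and small $\zeta$. It is continuous and additive in each argument, so it extends to a
bilinear form on $\ran R\times Z_E$, symmetric on $\ran R$.

Evaluating $G(\xi,-\xi)$ at the base point $0$ gives $G(\xi,\xi)=-2\ln|\chi(\xi)|$. Hence $G$ is a real inner product on
$\ran R$. On this space $l(\xi)+\frac12G(\xi,\xi)$ is imaginary and additive near $0$, so $\chi$ is Gaussian near $0$.
Along each line through $0$, $\chi$ is the characteristic function of a probability distribution, and a Gaussian
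distribution is determined by its moments. So $\chi$ is Gaussian on all of $\ran R$, with covariance $G$.

Substituting $m=l-l\circ R$ into (\ref{eq:diff}) gives $-G(Rh,Dk)+G(Rk,h)-G(Rh,R^2k)=0$, that is,
\begin{equation}\label{eq:Gsym}
 G(Rh,k)=G(Rk,h).
\end{equation}
If $k=Rh$ and $Rk=0$, then $G(k,k)=0$ and so $k=0$. Hence $Z_E=\ker R\oplus\ran R$. By (\ref{eq:Gsym}), $R$ is
self-adjoint on $\ran R$ with respect to $G$. It is therefore diagonalizable with real eigenvalues, which proves (i).
Its eigenspaces in $\ran R$ are $G$-orthogonal, so the Gaussian function $\chi|_{\ran R}$ factorizes over them.

Finally, take $y\in\ker R$ and $x\in\ran R$ in (\ref{eq:DS}). Here $\chi(x)\neq0$, so $\varphi(x)\neq0$, and
(\ref{eq:fixed}) gives $\chi(Rx+y)=\chi(Rx)\chi(y)$. This proves (ii).

\subsection{Sufficiency}

Assume (i) and (ii). Split $\ran R$ into $\omega$-orthogonal modes $Y_1,\dots,Y_k$, with $R=\lambda_j$ on $Y_j$. After a
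displacement, we can choose the modes and their symplectic bases so that the Gaussian factors of $\eta$ are products of
vacua. By (\ref{eq:selfadj}), the planes $X_j=K^\sharp Y_j$ are $\omega$-orthogonal modes of $A$, and $K$ maps $X_j$ onto
$Y_j$ with determinant $-\lambda_j$. The orthogonal complement $X_0$ of all the $X_j$ is mapped by $K$ into
$Y_0=\ker R$.

The map $K$ determines $Z_B$ and $Z_F$. So, up to Gaussian unitaries on the four systems,
\begin{equation}
 U=U_0\ox U^{(q_1)}\ox\dots\ox U^{(q_k)},\qquad q_j=\frac1{1-\lambda_j}\geq\frac12 .
\end{equation}
By (\ref{eq:selfadj}), $\omega$ vanishes on $K^\sharp Y_0$, so $U_0$ is universally degradable by
Theorem~\ref{thm:universal}. The factors with $q_j>\frac12$ have vacuum environments and are degradable \cite{CG}. The
factors with $q_j=\frac12$ share a symmetric environment. By (\ref{eq:adjoint}), their outputs at Bob and at Eve differ
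only by parity and a fixed displacement. Hence $\cN_\eta$ is a tensor product of degradable channels, and so is
degradable. \qed

\end{document}
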